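# Nonlinear inexact Uzawa iteration at fixed inner accuracy: conjugate gradient complexity up to spectral equivalence

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider symmetric saddle-point systems whose positive definite leading block can be inverted only by a nonlinear solver with a known relative accuracy $\delta<1$. We propose an Uzawa-type algorithm which uses no spectral information on the preconditioned Schur complement. In exact arithmetic it reduces the error by a factor $\varepsilon$ with $O\big((K+\log(\kappa/\varepsilon))/(1-\delta)\big)$ inner solves. Here $\kappa$ is the condition number of the preconditioned Schur complement, and $K$ is the worst-case number of exact conjugate gradient steps for the accuracy $\varepsilon/\kappa$ when each eigenvalue may be changed by a factor up to $1+\eta$. The number $\eta\in(0,1]$ is arbitrary but fixed, and the constant depends only on $\eta$. In particular, the classical bounds for outliers, gaps and decaying eigenvalues hold, up to a constant, without any tightening of the inner tolerance. The algorithm stores all its search directions.

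*Mathematics Subject Classification:* 65F10, 65F08, 31A15

## 1 Introduction

We ask how many inexact inner solves are needed for the linear system

$$\begin{pmatrix}A&B\\B^{\mathrm t}&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1.1}$$

The $n\times n$ matrix $A$ is symmetric positive definite (SPD), and the $n\times m$ matrix $B$ has full column rank. Mixed finite elements, constrained optimization and parameter identification all lead to such systems.

Let $\hat C$ be a fixed SPD preconditioner for the Schur complement $C=B^{\mathrm t}A^{-1}B$. Denote the eigenvalues of $\hat C^{-1}C$ by $\lambda_1\le\dots\le\lambda_m$, and put $\kappa=\lambda_m/\lambda_1$. For an SPD matrix $G$ write $\|x\|_G=(Gx,x)^{1/2}$. The inverse of $A$ is available only through a solver $\Psi$ satisfying

$$\|\Psi(\phi)-A^{-1}\phi\|_A\le\delta\,\|A^{-1}\phi\|_A,\qquad\forall\phi\in R^n,\tag{1.2}$$

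with a known $\delta<1$. The solver may be nonlinear and may change from call to call. The standard example is a few steps of the preconditioned conjugate gradient (PCG) method.

Uzawa iterations with nonlinear inner solvers were analysed by Elman and Golub [8], and under (1.2) by Bramble, Pasciak and Vassilev [3]. Cheng [4] and Hu and Zou [13] proved convergence for $\delta<1/3$ when $\hat C$ is suitably scaled. Hu and Zou then removed the scaling by a steepest descent step. Their bound on the number of iterations is proportional to $\kappa$.

For poor preconditioners $\hat C$, Hu and Zou [13, Sect. 4] combined the Uzawa iteration with CG; see [14] for a later variant. Their theorem assumes that the inexact CG process approximates the solution of a system with a matrix $B^{\mathrm t}Q_A^{-1}B$. They verified this when $\Psi$ is a linear SPD map $Q_A^{-1}$, and pointed out that it is hard to verify otherwise. The underlying question is whether a nonlinear solver of fixed accuracy can deliver the performance of CG. That performance includes the factor $\sqrt\kappa$, but also the automatic use of the whole eigenvalue distribution [1,2].

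The general theory of inner-outer iterations does not settle this question. The relaxation strategies of [5,24,26] begin with an inner tolerance tied to the final accuracy; see [25] for superlinear convergence of inexact methods. The stability results [7,11,19] recover polynomial bounds when the perturbations are small in terms of the number of steps or the condition number. With a solver of type (1.2), this costs a logarithmic factor per step. For variable preconditioners see [9,20], and [16], where CG is shown to be no faster than steepest descent in the worst case. The recent fixed-tolerance result [12] retains Elman's one-step bound. We know of no earlier result that gives the distribution-dependent CG bounds at a fixed inner accuracy.

The purpose of this paper is to obtain all such bounds that are stable under spectral equivalence, with one algorithm. For $0<\eta\le1$, call a list $\mu_1,\dots,\mu_m$ *admissible* if

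$$(1+\eta)^{-1}\le\mu_i/\lambda_i\le1+\eta,\qquad i=1,\dots,m.$$

Let $K_\eta(\varepsilon)$ be the least integer $K$ such that, for every admissible list, some polynomial $p$ satisfies

$$\deg p\le K,\qquad p(0)=1,\qquad\max_i|p(\mu_i)|\le\varepsilon.\tag{1.3}$$

The polynomial may depend on the list, so isolated eigenvalues can be annihilated exactly. The admissible lists are the spectra of $\hat C^{-1}B^{\mathrm t}Q_A^{-1}B$ with $(1+\eta)^{-1}A\le Q_A\le(1+\eta)A$. By [10], $K_\eta(\varepsilon)$ is therefore the worst-case number of PCG steps in the idealized situation of Hu and Zou, with a *linear* inner solver of accuracy $\eta$.

We prove that, under (1.2) alone,

$$\frac{c(\eta)}{1-\delta}\Big(K_\eta(\varepsilon/\kappa)+\log\frac\kappa\varepsilon\Big)$$

calls of $\Psi$ reduce the error by the factor $\varepsilon\le1/2$. The numbers $\eta$ and $\delta$ are unrelated. The result concerns the number of inner solves in exact arithmetic. The algorithm is not that of [13]: it has long recurrences, and its constants have not been optimized for practical use.

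Several ingredients come from elsewhere. Our acceptance tests are relative error conditions of the kind used by Monteiro and Svaiter [18]. Charging rejected steps to the learning of an operator is an idea found in [15]. The constrained equilibrium problem is due to Rakhmanov [21] and was applied to CG by Beckermann and Kuijlaars [2]. For determinants and trace formulas under non-selfadjoint perturbations see [6,17]. The analytic disc in Lemma 4.3 is borrowed from Rudin's proof of the edge-of-the-wedge theorem [23].

The algorithm and the main theorem are given in Sect. 2. In Sect. 3 we reduce the theorem to one spectral estimate. Two tools are prepared in Sect. 4, and the spectral estimate is proved in Sect. 5.

## 2 New algorithm: the nonlinear inexact Uzawa combined with the Galerkin method

Fix a small number $\gamma>0$. Let $\Phi(\phi)$ be the result of $\lceil(1-\delta)^{-1}\log(10/\gamma)\rceil$ steps of the iteration $z\leftarrow z+\Psi(\phi-Az)$, started from $z=0$. Then $\Phi$ satisfies (1.2) with $\gamma/10$ in place of $\delta$.

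Let $(x_*,y_*)$ be the solution of (1.1). With a pair $(x,y)$ we associate its residuals and its error,

$$a=f-Ax-By,\qquad r=\hat C^{-1}(B^{\mathrm t}x-g),\qquad\mathrm{err}(x,y)=\|x-x_*\|_A+\|y-y_*\|_C.$$

After a shift of the unknowns, the initial guess is zero.

The algorithm keeps subspaces $V\subset R^n$, $Q\subset R^m$ and a relaxation parameter $t>0$. They determine a *trial pair* $(x,y)$ through

$$x\in V,\quad y-t\,r\in Q,\quad(a,v)=0\ \ \forall v\in V,\quad(\hat Cr,q)=0\ \ \forall q\in Q.\tag{2.1}$$

In the unknowns $x$ and $y-tr$, this is a Galerkin saddle-point system on $V\times Q$ with leading block $A+tB\hat C^{-1}B^{\mathrm t}$. It is uniquely solvable provided that

$$\text{no nonzero }q\in Q\text{ satisfies }(Bq,v)=0\text{ for all }v\in V.\tag{2.2}$$

The algorithm also keeps a *current pair* $(\bar x,\bar y)$, its residuals $\bar a,\bar r$, and the vector $\bar v=\Phi(\bar a)$. These are changed by the following procedure.

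**Update.** Compute the trial pair $(x,y)$ and $v=\Phi(a)$, and add $v$ to $V$. If

$$\|v\|_A\le\gamma\Big(\|x-\bar x\|_A+\|\bar v\|_A+t^{-1/2}\min_{q\in Q}\|y-\bar y-q\|_{\hat C}\Big),\tag{2.3}$$

set $(\bar x,\bar y,\bar v)=(x,y,v)$ and return. Otherwise *reject* the trial, halve $t$, and repeat.

**Algorithm 2.1** *(Nonlinear inexact Uzawa–Galerkin).* Choose any nonzero $w\in R^m$ and set

$$t=t_0=\frac{\|w\|_{\hat C}^2}{\|\Phi(Bw)\|_A^2},\qquad\bar x=0,\qquad\bar y=-t_0\hat C^{-1}g,$$

with $\bar v=\Phi(\bar a)$, $V=\mathrm{span}\{\bar v\}$ and $Q=\{0\}$. For $j=1,2,\dots$:

*Step 1.* Perform one update, and then further updates, until

$$\|\bar v\|_A\le\gamma\sqrt t\,\|\bar r\|_{\hat C}.\tag{2.4}$$

Denote the present $\bar x,\bar y,\bar a,\bar r,t$ by $x_j,y_j,a_j,r_j,t_j$. If $r_j=0$, stop.

*Step 2.* Add $r_j$ to $Q$. If some $q$ now violates (2.2), add $\Phi(Bq)$ to $V$. Perform one update, and then set

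$$t\leftarrow t+\frac{\|\bar x-x_j\|_A^2+t\|\bar r\|_{\hat C}^2}{\|r_j\|_{\hat C}^2}.\tag{2.5}$$

*Remark 2.1* The algorithm is well defined. In Step 2 the vectors violating (2.2) span at most a line, and $(Bq,\Phi(Bq))>0$, so (2.2) is restored. Every rejection enlarges $V$, so every update ends. If $r_j=0$, then (2.4) gives $a_j=0$ and the current pair is exact. Besides one evaluation of $\Phi$, a trial needs a bounded number of products with $A,B,B^{\mathrm t},\hat C^{\pm1}$, and dense algebra with the stored bases and their images.

**Theorem 2.1** *For each $\eta\in(0,1]$ there is $\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and assume (1.2). Then, for every $\varepsilon\in(0,\frac12]$, Algorithm 2.1 produces a current pair with*

$$\mathrm{err}(\bar x,\bar y)\le\varepsilon\,\mathrm{err}(0,0)$$

*after at most*

$$\frac c{1-\delta}\Big(K_\eta(\varepsilon/\kappa)+\log\frac\kappa\varepsilon\Big)\tag{2.6}$$

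*evaluations of $\Psi$. The constant $c$ depends only on $\eta$ and $\gamma$.*

From now on we write

$$\ell=\log(\kappa/\varepsilon)\ge\log2,\qquad K=K_\eta(\varepsilon/\kappa)\ge1.$$

**Corollary 2.1** *Take $\eta=1$ and $\gamma=\gamma_0$ in Theorem 2.1. The number of evaluations of $\Psi$ is at most an absolute constant times $(1-\delta)^{-1}$ times each of the following quantities.*

*(i) For any integers $m_1,m_2\ge0$ with $m_1+m_2<m$,*

$$m_2+\sqrt{\frac{\lambda_{m-m_2}}{\lambda_{m_1+1}}}\,\Big(\ell+\sum_{i\le m_1}\log\frac{4\lambda_{m-m_2}}{\lambda_i}\Big).$$

*(ii) $\alpha^{-1/(s+2)}\,\ell$, if $\alpha\le\lambda_{m+1-i}\le\alpha+i^{-s}$ for all $i$, where $0<\alpha\le1$ and $s>0$.*

*(iii) $\ell\log(2\kappa)$, if all eigenvalues lie in $[\lambda_1,2\lambda_1]\cup[\lambda_m/2,\lambda_m]$.*

*Proof.* An admissible list remains admissible when sorted. For (i), multiply the factors $1-z/\mu_i$ of its $m_1$ smallest and $m_2$ largest members by a Chebyshev polynomial for the remaining interval, as in [1]. For (ii), use (i) with $m_1=0$ and $m_2=\lceil\alpha^{-1/(s+2)}\rceil$, or use $K\le m$ if $m_2\ge m$. For (iii), the polynomial

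$$\big(1-z/(4\lambda_1)\big)\big(1-z/(2\lambda_m)\big)^j$$

has modulus at most $7/8$ on every admissible list for some $j=O(\log2\kappa)$. Raise it to a power $O(\ell)$. □

*Remark 2.2* Part (i) is the Axelsson–Lindskog estimate: a large outlier costs $O((1-\delta)^{-1})$ inner solves, and its size enters only through $\ell$. Part (ii) describes Tikhonov regularization, where the condition number alone would give $\alpha^{-1/2}\ell$. The algorithm is not told which case occurs.

*Remark 2.3* The quantity $K_\eta$ is also a lower bound on the class of admissible spectra. Take $f=0$ and $\Psi=A^{-1}$. A method which forms its vectors by linear combinations and applications of $A,B,B^{\mathrm t},\hat C^{-1},\Psi$ between the appropriate spaces has $y$ in a Krylov space of dimension $N+1$ after $N$ solves. On some such problem it needs at least $K_\eta(\varepsilon)-1$ solves to reduce $\|y-y_*\|_C$ by $\varepsilon$, although these solves are exact. We do not know whether Theorem 2.1 can hold with $\eta=0$.

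## 3 Convergence of the new algorithm

We assume $\gamma\le1/100$. Constants $c_i$ depend only on $\eta$, and the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\eta$ and $\gamma$.

Passing to the variables $A^{1/2}x$ and $\hat C^{1/2}y$, we may assume that $A=I$, $\hat C=I$ and $C=B^{\mathrm t}B$. We may also assume $\mathrm{err}(0,0)=1$. Put $Z=C^{-1}$ and $S=Z^{1/2}$, so that $\|SB^{\mathrm t}\|=1$. We have

$$\|\Phi(a)-a\|\le\frac\gamma{10}\|a\|,\qquad\frac1{2\lambda_m}\le t_0\le\frac2{\lambda_1}.\tag{3.1}$$

In particular $\|a\|$ and $\|\Phi(a)\|$ differ by a factor of at most $1.01$.

Every pair satisfies $(x-x_*)+B(y-y_*)=-a$ and $r=B^{\mathrm t}(x-x_*)$. Splitting $x-x_*$ along the range of $B$ and its orthogonal complement gives

$$Zr+ZB^{\mathrm t}a=y_*-y,\qquad\mathrm{err}(x,y)\le2\big(\|a\|+\lambda_1^{-1/2}\|r\|\big).\tag{3.2}$$

Consider the first $N$ updates, and suppose that

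$$\text{all current pairs before the result of the }N\text{th update have error}>\varepsilon.\tag{3.3}$$

Let $M$ be the number of rejections in these updates, and let $k$ be the number of times Step 2 has been entered. So far $\Phi$ has been evaluated at most $2+k+M+N$ times. It therefore suffices to show that (3.3) implies $k+M+N\lesssim K+\ell$.

The vectors $q_j=r_j/\|r_j\|$, $j\le k$, are orthonormal. Let $Q_j=\mathrm{span}\{q_1,\dots,q_j\}$ and

$$\pi_j(t)=\min\big\{(p,(Z+t)^{-1}p):\ p\in q_j+Q_{j-1}\big\}.$$

Directly from this definition,

$$\pi_j(t)\text{ is nonincreasing},\quad t\pi_j(t)\text{ is nondecreasing},\quad t\le\frac1{\pi_j(t)}\le t+\frac1{\lambda_1}.\tag{3.4}$$

Let $t_j'$ and $\tau_j$ be the values of $t$ just before and just after (2.5), so that $t_j'\le t_j$. The *size* of a current pair is $\|a\|+\sqrt t\|r\|$, where $t$ is the value with which that pair was computed.

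We need four lemmas. Only the first involves the CG method.

**Lemma 3.1** *If $\gamma\le\gamma_0(\eta)$ and (3.3) holds, then for $j\le k$*

$$t_j\le\frac{25}{\lambda_1\varepsilon^2},\qquad\|r_j\|\ge\frac12\varepsilon^2\sqrt{\lambda_1}.\tag{3.5}$$

*Moreover, there is $\sigma\in[0,\lambda_m]$ such that*

$$k+\#\{i:\lambda_i>\sigma\}+\sum_{j=1}^k\log_+\frac\sigma{\pi_j(t_j)}\lesssim K.\tag{3.6}$$

**Lemma 3.2** *For any $\sigma\ge0$, the number of rejected trials with $\sigma t\le\gamma^2/64$ is at most $16\gamma^{-2}(k+\#\{i:\lambda_i>\sigma\})$.*

**Lemma 3.3** *We have $\tau_j\le3/\pi_j(t_j)$. The update in Step 2 multiplies the size by at most $2(\tau_j/t_j')^{1/2}$.*

**Lemma 3.4** *Suppose an update in Step 1 replaces a pair computed with $\bar t$ by one computed with $t$, and let $\theta=\max\{t/\bar t,\bar t/t\}$. It multiplies the size by at most $3\theta^{1/2}$. If $\theta=1$, then $\|a\|\le3\gamma\|\bar a\|$.*

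*Proof of Theorem 2.1.* Take $\sigma$ from Lemma 3.1, which already gives $k\lesssim K$.

We first bound $M$. By Lemma 3.2 there are $O(K)$ rejections with $\sigma t\le\gamma^2/64$. The parameter $t$ increases only in (2.5). Putting $\tau_0=t_0$, we see that the number of other rejections is at most

$$\sum_{j=0}^k\Big(1+2\log_+\frac{64\sigma\tau_j}{\gamma^2}\Big).$$

Since $\sigma\tau_0\le2\kappa$, Lemma 3.3 and (3.6) yield $M\lesssim K+\ell$.

Let $T$ be the total variation of $\log t$. Its decreasing part is $M\log2$. By Lemma 3.3, (3.4) and (3.5), we always have $t\le78/(\lambda_1\varepsilon^2)$. Together with (3.1) this gives $T\lesssim M+\ell$.

Call an update *quiet* if it belongs to Step 1, is not the first one there, contains no rejection, and produces a pair violating (2.4). At most $M+3k+2$ updates are not quiet. A pair violating (2.4) has size at most $3\|a\|/\gamma$. By Lemma 3.4, a run of $i$ consecutive quiet updates therefore multiplies the size by at most $(3/\gamma)2^{-i}$.

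The initial size is at most $1+t_0\lambda_m+\sqrt{t_0\lambda_m}\le5\kappa$. Applying Lemmas 3.3 and 3.4 to the updates that are not quiet, we find that the size after $N-1$ updates is at most

$$5\kappa\,2^{-N}\exp\big(O(M+k+1)+T\big).$$

On the other hand, $t\ge2^{-M}t_0$ throughout. By (3.2) and (3.3), the same size exceeds $\frac12\varepsilon(2^{M+1}\kappa)^{-1/2}$. Hence $N\lesssim M+k+\ell\lesssim K+\ell$. □

*Proof of Lemma 3.2.* Let $Y$ be the span of $Q_k$ and the eigenvectors of $C$ with eigenvalues above $\sigma$. Consider a rejected trial with $\sigma t\le\gamma^2/64$. If $\Theta$ denotes the bracket in (2.3), then $\gamma\Theta<1.01\|a\|$.

Write $y-\bar y=y'+y''$ with $y'\in Y$ and $y''\perp Y$. Since $Q\subset Y$,

$$\|By''\|\le\sqrt\sigma\|y''\|\le\frac\gamma8\,t^{-1/2}\,\mathrm{dist}(y-\bar y,Q).$$

The vector

$$w=-By'=a-\bar a+(x-\bar x)+By''$$

belongs to $BY$, and $\|w\|\le\|a\|+1.01\Theta\le2\|a\|/\gamma$.

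Let $P$ be the orthogonal projector onto $V^\perp$, where $V$ is taken before $v$ is added. Then $Pa=a$, and $P$ annihilates $x,\bar x,\bar v$. Thus

$$\|Pw-a\|\le\|\bar a-\bar v\|+\|By''\|\le\frac{\gamma\Theta}8\le\frac{\|a\|}7,\qquad\|Pv-a\|\le\frac\gamma{10}\|a\|.$$

The unit vector $e=Pv/\|Pv\|$ consequently satisfies $(e,w)=(e,Pw)\ge\|a\|/2$. Its orthogonal projection onto $BY$ has norm at least $\gamma/4$. The vectors $e$ of different trials are orthonormal, so the squared norms of these projections sum to at most $\dim Y$. □

*Proof of Lemma 3.3.* Let $(x,y)$ be the accepted pair and $t=t_j'$. Put

$$d=x-x_j,\qquad p=y-y_j,\qquad\varphi^2=\|d\|^2+t\|r\|^2.$$

Since $y_j\in Q_j$, we have $p-tr\in Q_j$ and $r\perp Q_j$. Thus (2.3) and (2.4) give

$$\|a\|\le2\gamma(\varphi+\|a_j\|),\qquad\|a_j\|\le2\gamma\sqrt{t_j}\|r_j\|.\tag{3.7}$$

The new size is at most $2\varphi+\|a_j\|$. Moreover $\varphi\le\sqrt{\tau_j}\|r_j\|\le(\tau_j/t)^{1/2}\sqrt{t_j}\|r_j\|$. This proves the second assertion.

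We have $\tau_j=t+\varphi^2/\|r_j\|^2$. By (3.4), the first assertion follows from

$$\varphi^2\le2\|r_j\|^2/\pi_j(t_j).\tag{3.8}$$

This is clear if $\varphi\le\sqrt{t_j}\|r_j\|$. Otherwise (3.7) gives $\|a_j-a\|\le\varphi/20$. Multiplying $Bp=-d+a_j-a$ by $d$ and using $B^{\mathrm t}d=r-r_j$, we obtain

$$(r_j,p)=\varphi^2-(d,a_j-a)\ge0.95\,\varphi^2.$$

For any $z$, the Cauchy–Schwarz inequality gives

$$(p-tr,z)^2\le\big(\|Bp\|^2+t\|r\|^2\big)\,\big((Z+t)z,z\big).$$

Taking $z=(Z+t)^{-1}(p-tr)$ leads to

$$\pi_j(t)\,(q_j,p)^2\le\big(p-tr,(Z+t)^{-1}(p-tr)\big)\le\|Bp\|^2+t\|r\|^2\le(1.05\,\varphi)^2.$$

Since $\pi_j(t)\ge\pi_j(t_j)$, these estimates imply (3.8). □

*Proof of Lemma 3.4.* Both residuals $r,\bar r$ are orthogonal to the same $Q$, and $p=y-\bar y$ lies in $tr-\bar t\bar r+Q$. Put

$$d=x-\bar x,\qquad\varphi^2=\|d\|^2+t\|r-\bar r\|^2,\qquad\mu=\frac{|t-\bar t|}{\sqrt t}\|\bar r\|\le\theta^{1/2}\sqrt{\bar t}\,\|\bar r\|.$$

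Multiplying $Bp=-d+\bar a-a$ by $d$ gives

$$\varphi^2=(d,\bar a-a)-(t-\bar t)(r-\bar r,\bar r),$$

so $\varphi\le\|\bar a\|+\|a\|+\mu$. The test (2.3) gives $\|a\|\le1.01\gamma(\sqrt2\varphi+\mu+1.01\|\bar a\|)$. Hence

$$\|a\|\le3\gamma(\|\bar a\|+\mu).$$

Both assertions follow, because $\sqrt t\|r\|\le\varphi+\theta^{1/2}\sqrt{\bar t}\|\bar r\|$, and because $\mu=0$ when $\theta=1$. □

## 4 Two estimates from potential theory

We first turn the CG bound $K$ into a nonnegative subharmonic function $\chi$. We then estimate how much a nonsymmetric perturbation can increase a determinant averaged against the Riesz measure of $\chi$.

Fix a smooth even probability density $b$ supported in $[-h,h]$, where $h=\log(1+\eta)$. For a function $F$ on $(0,\infty)$ define

$$\widetilde F(u)=\int F(ue^{\theta/2})\,b(\theta)\,d\theta.$$

Let $\varpi_*$ be the even probability measure with $\int F\,d\varpi_*=\widetilde F(1)$ for all even $F$. It has a smooth density supported in $2^{-1/2}\le|u|\le2^{1/2}$. For real $\zeta$ put

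$$H(\zeta)=\int\log|1-\zeta^2e^\theta|\,b(\theta)\,d\theta=2\int\log|\zeta-u|\,d\varpi_*(u),\qquad F_0(\zeta)=H(\zeta)-\log(1+\zeta^2).$$

The function $F_0$ is smooth and even, vanishes at $0$ and at infinity, and has derivative $O(\zeta^{-3})$ at infinity. The Cauchy integral of $\varpi_*$ is bounded, is odd and analytic near $0$, and is $O(|\zeta|^{-1})$ at infinity. So there is $c_1\ge1$ with

$$|F_0(\zeta)|\le c_1\min\{1,\zeta^2\},\qquad\int_0^\infty|F_0'|\le c_1,\tag{4.1}$$

$$\Big|\int\frac{d\varpi_*(u)}{\zeta-u}\Big|\le\frac{c_1|\zeta|}{1+|\zeta|^2}\qquad(\mathrm{Im}\,\zeta\ne0).\tag{4.2}$$

We write $\xi_i=\lambda_i^{-1/2}$ for the eigenvalues of $S$, and $|\omega|$ for the mass of a measure $\omega$. The Chebyshev bound on $[\lambda_1/2,2\lambda_m]$ gives

$$K\le1+2\sqrt\kappa\,\ell\le1+2e^\ell.\tag{4.3}$$

**Lemma 4.1** *There is a finite measure $\omega\ge0$ with compact support in $[(2\lambda_m)^{-1/2},\infty)$ such that*

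$$\chi(\xi)=1+\int\log|1-\xi^2/u^2|\,d\omega(u)\ge0$$

*for all complex $\xi$, and*

$$\ell\,|\omega|+\sum_{i=1}^m\widetilde\chi(\xi_i)\le20K.\tag{4.4}$$

*Proof.* If $m\le20K$, take $\omega=0$. Otherwise put $J=10K<m/2$. Let $\beta_i$ be the distribution of $\lambda_ie^{-\theta}$ under $b(\theta)d\theta$, and let $\beta=\frac12\sum_i\beta_i$.

Choose $\nu$ to minimize $-\iint\log|\lambda-\lambda'|\,d\nu\,d\nu$ subject to $0\le\nu\le\beta$ and $|\nu|=J$. A minimizer exists because the densities form a weakly compact subset of $L^2$ and the kernel is square integrable. The potential

$$P(z)=\int\log|z-\lambda|\,d\nu(\lambda)$$

is continuous. By the minimum principle, it attains its minimum $P_*$ over the plane on $\mathrm{supp}\,\nu$. On $E=\mathrm{supp}(\beta-\nu)$ we have $P=P_*$. Otherwise, moving a little mass from near a minimum point to near a point of $E$ would lower the energy. Put $\ell'=P(0)-P_*$.

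We next show that $\ell'\ge\ell$. Choose nodes $\mu_0<\dots<\mu_J$ in $\mathrm{supp}\,\nu$ with $\nu([\mu_{j-1},\mu_j])=1$.

These nodes are part of an admissible list. To see this, take any set of nodes and form the union of their intervals $[\mu_je^{-h},\mu_je^h]$. A component of this union, with first node $\mu_j$ and last node $\mu_{j'}$, contains every $\lambda_i$ for which $\mathrm{supp}\,\beta_i$ meets $[\mu_j,\mu_{j'}]$. Since $\nu\le\beta$, the number of such indices $i$ is at least

$$\max\{1,2(j'-j)\}\ge j'-j+1.$$

Hall's marriage theorem now matches the nodes to distinct indices $i$ with $|\log(\mu_j/\lambda_i)|\le h$.

Hence there is a polynomial $p$ of degree at most $K$ with $p(0)=1$ and $|p(\mu_j)|\le e^{-\ell}$ for all $j$. Comparing sums with integrals over the intervals $[\mu_{j-1},\mu_j]$, we get

$$\sum_{j\ne i}\log|\mu_i-\mu_j|\ge P(\mu_i)\ge P_*,\qquad\sum_{j\ne i}\log\mu_j\le P(0)+\log(4\kappa).$$

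Each Lagrange basis polynomial of the nodes thus has modulus at most $4\kappa e^{\ell'}$ at $0$. Interpolation of $p^{10}$ gives

$$1\le4\kappa(J+1)\,e^{\ell'-10\ell}.$$

By (4.3), $4\kappa(J+1)\le104e^{2\ell}\le e^{9\ell}$. So $\ell'\ge\ell$.

It remains to define $\omega$. The compact set $E'=\{1/\lambda:\lambda\in E\}$ has positive length. Let $\omega_0$ be its equilibrium measure and

$$G(w)=\int\log|w-w'|\,d\omega_0(w')-\log\mathrm{cap}\,E'.$$

Frostman's theorem [22, Theorem 3.3.4] states that $G\ge0$ everywhere and that $G=0$ on $E'$ outside a set of capacity zero. Such a set has length zero. Using this and $P=P_*$ on $E$, we obtain

$$\int G(1/\lambda)\,d\beta=\int G(1/\lambda)\,d\nu=JG(0)+\int\big(P(1/w')-P(0)\big)\,d\omega_0(w')=JG(0)-\ell'.$$

In particular $G(0)>0$. Let $\omega$ be the image of $\omega_0/G(0)$ under the square root, so that $\chi(\xi)=G(\xi^2)/G(0)$. The last identity becomes $\frac12\sum_i\widetilde\chi(\xi_i)+\ell'|\omega|=J$, which implies (4.4). □

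For $z>0$ put

$$U(z)=\chi(\mathrm iz)=1+\int\log(1+z^2/u^2)\,d\omega(u),\qquad\omega(z)=\omega((0,z]).$$

Since $\chi$ is nonnegative and harmonic in the upper half-plane, Harnack's inequality shows that

$$U(z)/z\text{ is nonincreasing, and hence }\ \omega(z)\le zU'(z)\le U(z).\tag{4.5}$$

**Lemma 4.2** *There are $c_2>0$ and $z_*\in(0,\infty]$ such that at most $40K$ of the $\xi_i$ are smaller than $c_2z_*$, and such that $\omega(z_*)\ge c_2$ if $z_*<\infty$.*

*Proof.* The function $\widetilde\chi(\xi)=1+\int H(\xi/u)\,d\omega(u)$ is continuous and nonnegative, with value $1$ at $0$. Let $z$ be the first positive point where it equals $\frac12$, and let $z=\infty$ if there is none. By (4.4), at most $40K$ of the $\xi_i$ are below $z$.

Put $z_*=8c_1z$. If $z<\infty$, then (4.5) gives

$$z^2\int_{u>z_*}\frac{d\omega}{u^2}\le2z^2\int_{z_*}^\infty\frac{\omega(u)}{u^3}\,du\le\frac{U(z)}{4c_1}.$$

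By (4.1),

$$\frac12=\widetilde\chi(z)\ge U(z)-c_1\omega(z_*)-\frac14U(z)\ge\frac34-c_1\omega(z_*).$$

So we can take $c_2=1/(8c_1)$. □

We now turn to determinants. Below, $\|\cdot\|_1$ is the trace norm.

**Lemma 4.3** *Let $\varpi\ge0$ be a measure on the real line with bounded, compactly supported density. Suppose that $|\int(\zeta-u)^{-1}d\varpi(u)|\le\Lambda$ for all nonreal $\zeta$, and put*

$$\mathcal F(X)=\int\log|\det(X-u)|\,d\varpi(u).$$

*If $D$ is Hermitian, the matrices $W_j$ have rank at most one, and $\varrho>0$, then*

$$\mathcal F\Big(D+\sum_jW_j\Big)-\mathcal F(D)\le\sum_j\Big(7\Lambda\min\{\|W_j\|,\varrho\}+|\varpi|\log_+\frac{\|W_j\|}\varrho\Big).$$

*Proof.* The function $\mathcal F$ is the sum of the values of a continuous potential at the eigenvalues, so it is continuous. It is subharmonic along holomorphic families of matrices. We first show that, for every $W$,

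$$\mathcal F(D+W)-\mathcal F(D)\le7\Lambda\|W\|_1.\tag{4.6}$$

Suppose that $\mathrm{Im}\,W=(W-W^*)/2\mathrm i$ is positive semidefinite. For $0\le s\le1$ and $\epsilon>0$, the matrix $X_s=D+sW+\mathrm i\epsilon$ has positive definite imaginary part. Von Neumann's inequality, applied to its Cayley transform, bounds an analytic function of $X_s$ by the supremum of that function on the upper half-plane. Thus

$$\frac d{ds}\mathcal F(X_s)=\mathrm{Re}\,\mathrm{tr}\Big(W\int(X_s-u)^{-1}d\varpi(u)\Big)\le\Lambda\|W\|_1.$$

Letting $\epsilon\to0$ gives (4.6) with the constant $1$ instead of $7$. The same holds if $\mathrm{Im}\,W$ is negative semidefinite.

In general, write $W=\mathrm{Re}\,W+\mathrm i(W_+-W_-)$, where $W_\pm\ge0$ are the positive and negative parts of $\mathrm{Im}\,W$. For $|\zeta|\le1$ put

$$W(\zeta)=\mathrm{Re}\,W+\phi_+(\zeta)W_++\phi_-(\zeta)W_-,\qquad\phi_\pm(\zeta)=\frac{2\zeta\pm\mathrm i}{1\pm\mathrm i\zeta/2}.$$

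Then $W(0)=W$. On $|\zeta|=1$,

$$|\phi_\pm|\le6,\qquad\mathrm{Im}\,\phi_\pm=\frac{3\,\mathrm{Im}\,\zeta}{2\,|1\pm\mathrm i\zeta/2|^2}.$$

So on the unit circle $\mathrm{Im}\,W(\zeta)$ is semidefinite and $\|W(\zeta)\|_1\le7\|W\|_1$. The maximum principle proves (4.6).

Finally, suppose that $\|W_j\|>\varrho$. For any $X$, the determinant $\det(X+\zeta W_j-u)$ is affine in $\zeta$. Therefore $\mathcal F(X+W_j/\zeta)+|\varpi|\log|\zeta|$ extends to a subharmonic function on the plane. By the maximum principle, there is $\zeta$ with $|\zeta|=\|W_j\|/\varrho$ such that

$$\mathcal F(X+W_j)\le\mathcal F(X+W_j/\zeta)+|\varpi|\log(\|W_j\|/\varrho).$$

Shrink the large $W_j$ one after another in this way, and then apply (4.6). □

Applying Lemma 4.3 separately on each dyadic part of $\omega$ would lose a logarithmic factor. The next proof avoids this loss by grouping the dyadic parts according to their density.

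**Lemma 4.4** *Let $W=\sum_jW_j$, where $W_j$ has rank at most one and $\|W_j\|\le2\gamma z_j$ with $z_j>0$. Put*

$$\Delta(u)=\frac{\det\big(u^2-S(S+W)\big)}{\det(u^2-S^2)}.$$

*Then, for every measure $\omega'$ with $0\le\omega'\le\omega$,*

$$\int\widetilde{\log|\Delta|}\,d\omega'\le\sum_j\Big(\int\log_+\frac{z_j}u\,d\omega'(u)+c_3\gamma\,U(z_j)\Big).\tag{4.7}$$

*Proof.* Let $I_i=(2^{i-1},2^i]$ and $d_i=2^{-i}\omega'(I_i)$ for all integers $i$. For $0<l<\max_id_i$ define

$$\omega_l=\sum_{d_i>l}d_i^{-1}\,\omega'|_{I_i},\qquad u_l=\max\{2^i:d_i>l\}.$$

Then $\omega'=\int\omega_l\,dl$, $\omega_l(I_i)\le2^i$, and $\omega_l$ is supported in $(0,u_l]$.

Let $\varpi_l$ be the integral, with respect to $d\omega_l(u)$, of the dilations of $\varpi_*$ by $u$. By (4.2), its Cauchy integral is bounded by

$$c_1\sum_i\frac{2^i|\zeta|}{4^{i-1}+|\zeta|^2}\le\Lambda,$$

where $\Lambda$ depends only on $\eta$.

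Apply Lemma 4.3 to $\varpi_l$, with $\varrho=2\gamma u_l$ and with the matrices

$$D=\begin{pmatrix}0&S\\S&0\end{pmatrix},\qquad\hat W_j=\begin{pmatrix}0&0\\W_j&0\end{pmatrix}.$$

The ratio $\det(D+\sum\hat W_j-u)/\det(D-u)$ is the even function $\Delta(u)$. Hence

$$\int\widetilde{\log|\Delta|}\,d\omega_l\le\sum_j\Big(14\Lambda\gamma\min\{z_j,u_l\}+\int\log_+\frac{z_j}u\,d\omega_l(u)\Big).$$

By (4.5),

$$\int\min\{z,u_l\}\,dl\le\sum_{2^i\le z}2^id_i+z\max_{2^i>z}d_i\le2U(z).$$

Integration over $l$ gives (4.7) with $c_3=28\Lambda$. □

## 5 Proof of the spectral estimate

*Proof of Lemma 3.1.* Set $\gamma_0=\min\{1/100,\,1/(8c_3)\}$. By (2.1) and (3.2),

$$(Z+t_j)r_j+ZB^{\mathrm t}a_j-y_*\in Q_{j-1}.\tag{5.1}$$

By (2.4), $\|a_j\|\le2\gamma\rho_j$, where $\rho_j=\sqrt{t_j}\|r_j\|$. Also $\|S^{-1}y_*\|=\|y_*\|_C\le1$.

We begin with (3.5). Multiplying (5.1) by $r_j$ gives

$$\|Sr_j\|^2+\rho_j^2\le\|Sr_j\|\,(1+2\gamma\rho_j).$$

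Thus $\rho_j^2\le2\|Sr_j\|$, and so $\rho_j\le2(t_j\lambda_1)^{-1/2}$. If $t_j\lambda_1\ge1$, then (3.2) and (3.3) give

$$\varepsilon<2(1+2\gamma)\rho_j\le5(t_j\lambda_1)^{-1/2}.$$

This proves the bound on $t_j$. Inserting it into (3.2), we get $\varepsilon<2(10\gamma/\varepsilon+1)\lambda_1^{-1/2}\|r_j\|$, which proves the bound on $\|r_j\|$.

We turn to (3.6). If $k=0$, take $\sigma=\lambda_m$. If $z_*=\infty$ in Lemma 4.2, then $k\le m\le40K$, and we take $\sigma=0$. So assume $k\ge1$ and $z_*<\infty$, and put

$$s=z_*^2,\qquad\sigma=\min\{\lambda_m,(c_2^2s)^{-1}\},\qquad L=\sum_{j=1}^k\log\frac1{s\pi_j(s)}.$$

At most $40K$ eigenvalues exceed $\sigma$. By (3.4), the terms of $L$ are nonnegative and

$$\frac1{s\pi_j(t_j)}\le\frac{\max\{1,t_j/s\}}{s\pi_j(s)}.$$

It therefore suffices to prove

$$k+L+\sum_{j=1}^k\log_+(t_j/s)\lesssim K.\tag{5.2}$$

We first express (5.1) as an identity between determinants. Define

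$$W_0=-S^{-1}y_*\sum_{j=1}^k\frac{q_j^{\mathrm t}}{\|r_j\|},\qquad W_j=\frac{SB^{\mathrm t}a_j}{\|r_j\|}\,q_j^{\mathrm t}\quad(1\le j\le k),\qquad W=\sum_{j=0}^kW_j.$$

By (3.5), the hypothesis of Lemma 4.4 holds with

$$z_0=\frac{\sqrt k}{\gamma\varepsilon^2\sqrt{\lambda_1}},\qquad z_j=\sqrt{t_j}\quad(1\le j\le k).$$

Relation (5.1) says that $S(S+W)q_j\in-t_jq_j+Q_{j-1}$. Moreover, $W$ vanishes on $Q_k^\perp$. So the eigenvalues of $S(S+W)$ are $-t_1,\dots,-t_k$ together with those of the compression $Z_\perp$ of $Z$ to $Q_k^\perp$. Consequently

$$\Delta(u)=R(u)\prod_{j=1}^k\Big(1+\frac{t_j}{u^2}\Big),\qquad R(u)=\frac{\det(I-Z_\perp/u^2)}{\det(I-Z/u^2)}.\tag{5.3}$$

Let $\xi_i^\perp$ be the square roots of the eigenvalues of $Z_\perp$, and put

$$\Gamma(u)=-\widetilde{\log|R|}(u)=\sum_{i=1}^mH(\xi_i/u)-\sum_{i=1}^{m-k}H(\xi_i^\perp/u).$$

Since $\widetilde\chi\ge0$, (4.4) gives the upper bound

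$$\int\Gamma\,d\omega=\sum_i\widetilde\chi(\xi_i)-\sum_i\widetilde\chi(\xi_i^\perp)-k\le20K-k.\tag{5.4}$$

For a lower bound, split $\omega=\omega'+\omega''$. Here $\omega''$ is the multiple of $\omega|_{(0,z_*]}$ with mass $c_4=\min\{c_2/2,\,1/(4c_1)\}$. By Lemma 4.2, $\omega'\ge\omega/2$.

Consider $\omega'$ first. The function $\log(1+z^2/u^2)$ is convex in $\log u$, so the averaging does not decrease it. It is also at least $2\log_+(z/u)$. Since $c_3\gamma\le1/8$, (4.7) and (5.3) yield

$$\begin{aligned}\int\Gamma\,d\omega'&\ge\sum_{j=1}^k\Big(\frac12\int\log(1+z_j^2/u^2)\,d\omega'-\frac18U(z_j)\Big)-U(z_0)\\&\ge\frac18\sum_{j=1}^kU(z_j)-\frac k4-U(z_0).\end{aligned}\tag{5.5}$$

Next consider $\omega''$. By interlacing, for every $\xi>0$,

$$0\le\#\{i:\xi_i>\xi\}-\#\{i:\xi_i^\perp>\xi\}\le k.$$

Integrating $F_0'$ against this difference and using (4.1), we get

$$\Gamma(u)\ge-\log R(\mathrm iu)-c_1k.$$

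By Jacobi's identity for complementary minors, $R(\mathrm iu)$ is the determinant of the compression of $(I+Z/u^2)^{-1}$ to $Q_k$. The pivots of this compression in the basis $q_1,\dots,q_k$ are the numbers $u^2\pi_j(u^2)$. So (3.4) gives $-\log R(\mathrm iu)\ge L$ for $u\le z_*$, and

$$\int\Gamma\,d\omega''\ge c_4L-\frac k4.\tag{5.6}$$

Combining (5.4)–(5.6), we arrive at

$$\frac k2+c_4L+\frac18\sum_{j=1}^kU(z_j)\le20K+U(z_0).\tag{5.7}$$

It remains to estimate $U(z_0)$. On the support of $\omega$ we have $u^2\ge1/(2\lambda_m)$. Furthermore $|\omega|\le20K/\ell$ by (4.4), and $\log K\lesssim\ell$ by (4.3). Hence

$$U(z_0)\le1+|\omega|\log\Big(1+\frac{2\kappa k}{\gamma^2\varepsilon^4}\Big)\lesssim K\big(1+\log_+(k/K)\big).$$

Now (5.7) gives $k/K\lesssim1+\log_+(k/K)$, so $k\lesssim K$. The right-hand side of (5.7) is then $O(K)$. Finally, Lemma 4.2 gives $U(z_j)\ge c_2\log_+(t_j/s)$, and (5.2) follows. This completes the proof of Lemma 3.1, and with it that of Theorem 2.1. □

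## References

1. O. Axelsson, G. Lindskog: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
2. B. Beckermann, A. Kuijlaars: Superlinear convergence of conjugate gradients. SIAM J. Numer. Anal. **39**, 300–329 (2001)
3. J. Bramble, J. Pasciak, A. Vassilev: Analysis of the inexact Uzawa algorithm for saddle point problems. SIAM J. Numer. Anal. **34**, 1072–1092 (1997)
4. X.-L. Cheng: On the nonlinear inexact Uzawa algorithm for saddle-point problems. SIAM J. Numer. Anal. **37**, 1930–1934 (2000)
5. V. Darrigrand, A. Dumitrasc, C. Kruse, U. Rüde: Inexact inner-outer Golub–Kahan bidiagonalization method: a relaxation strategy. arXiv:2208.01079
6. M. Demuth, M. Hansmann, G. Katriel: On the distribution of eigenvalues of non-selfadjoint operators. arXiv:0802.2468
7. M. Dereziński, C. Musco, J. Yang: Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865
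8. H. Elman, G. Golub: Inexact and preconditioned Uzawa algorithms for saddle point problems. SIAM J. Numer. Anal. **31**, 1645–1661 (1994)
9. G. Golub, Q. Ye: Inexact preconditioned conjugate gradient method with inner-outer iteration. SIAM J. Sci. Comput. **21**, 1305–1320 (1999)
10. A. Greenbaum: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–193 (1979)
11. A. Greenbaum: Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra Appl. **113**, 7–63 (1989)
12. S. Güttel, L. Nyman: An Elman-type bound for flexible GMRES. arXiv:2612.06045
13. Q. Hu, J. Zou: Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems. Numer. Math. **93**, 333–359 (2002)
14. Q. Hu, J. Zou: Nonlinear inexact Uzawa algorithms for linear and nonlinear saddle-point problems. SIAM J. Optim. **16**, 798–825 (2006)
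15. R. Jiang, A. Mokhtari: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. Advances in Neural Information Processing Systems **36** (2023)
16. A. Knyazev, I. Lashuk: Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. **29**, 1267–1280 (2007)
17. M. Malamud, H. Neidhardt: Perturbation determinants and trace formulas for singular perturbations. arXiv:1212.6887
18. R. Monteiro, B. Svaiter: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
19. C. Musco, C. Musco, A. Sidford: Stability of the Lanczos method for matrix function approximation. Proc. 29th ACM–SIAM Symposium on Discrete Algorithms (2018)
20. Y. Notay: Flexible conjugate gradients. SIAM J. Sci. Comput. **22**, 1444–1460 (2000)
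21. E. Rakhmanov: Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. Sb. Math. **187**, 1213–1228 (1996)
22. T. Ransford: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge, 1995
23. W. Rudin: Lectures on the Edge-of-the-Wedge Theorem. American Mathematical Society, Providence, 1971
24. V. Simoncini, D. Szyld: Theory of inexact Krylov subspace methods and applications to scientific computing. SIAM J. Sci. Comput. **25**, 454–477 (2003)
25. V. Simoncini, D. Szyld: On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods. SIAM Rev. **47**, 247–272 (2005)
26. J. van den Eshof, G. Sleijpen: Inexact Krylov subspace methods for linear systems. SIAM J. Matrix Anal. Appl. **26**, 125–153 (2004)
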